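\documentclass[a4paper,11pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oR}{\overline{\R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\lag}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\zb}{\bar z}
\newcommand{\yba}{\bar y^*}
\newcommand{\onabla}{\overline\nabla}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\SKKT}{S_{\rm KKT}}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
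\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\title{The Aubin property of the KKT-mapping and the characteristic cone of the SC derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a local minimizer of a composite problem, the Aubin property of the KKT-mapping is expected to imply strong regularity. Proofs are available for definable or cone reducible data, where the proximal mapping is directionally differentiable. We give a proof that needs no differentiability of this kind, only a condition on SC derivatives: outside a negligible set, their rank-one directions should lie in finitely many planes. This condition holds for all definable convex functions, all convex functions of two variables and all convex sets in $\R^3$, and it is preserved by separable sums, conjugation and spectral lifts. For an arbitrary convex outer function, it suffices that the second-order condition of Gfrerer and Outrata holds on a subspace of codimension two. In both situations the Aubin property is characterized, at every KKT point, by the coherent orientation of the SC derivative. The unrestricted statement is not settled.
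\end{abstract}

\section{Introduction}
We study the composite program
\begin{equation}\label{EqProbl}
\min\ \varphi(x):=f(x)+g(F(x))
\end{equation}
with $C^2$ data $f:\R^n\to\R$, $F:\R^n\to\R^m$ and a proper, lower semicontinuous (l.s.c.), convex outer function $g:\R^m\to\oR$. Its canonical perturbation is
\begin{equation}\label{EqPert}
\min\ f(x)-\skalp{a^*,x}+g(F(x)+b).
\end{equation}
In terms of the Lagrangian $\lag(x,y^*):=f(x)+\skalp{y^*,F(x)}$, the KKT pairs of \eqref{EqPert} form the set
\[\SKKT(a^*,b):=\{(x,y^*)\mid \nabla_x\lag(x,y^*)=a^*,\ y^*\in\partial g(F(x)+b)\}.\]
We fix $(\xb,\yba)\in\SKKT(0,0)$, and all local properties of $\SKKT$ refer to this point. We call $\SKKT$ {\em strongly regular} if it has a single-valued Lipschitzian localization. Two questions concern the weaker Aubin property. Can it be read off from the linearizations of the KKT system? Does it imply strong regularity when $\xb$ is a local minimizer?

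For polyhedral constraints both answers are affirmative, by the work of Robinson \cite{Rob92} and of Dontchev and Rockafellar \cite{DoRo96}, and the criterion is a coherent orientation of the linear pieces. Ma and Sun \cite{MaSun} extended the equivalence of the two stability properties to $C^2$-cone reducible sets. For general $g$ this equivalence fails at saddle points \cite{KlKum02,MaSun}. At local minimizers it was conjectured, for the subdifferentials of all prox-regular and subdifferentially continuous functions, by Drusvyatskiy, Mordukhovich and Nghia \cite[Conjecture 4.7]{DMN14}. The conjecture was confirmed by Hang and Sarabi \cite{HaSa} under strict proto-differentiability, and by Ouyang and Milzarek \cite{OuMi} for definable functions.

Gfrerer and Outrata \cite{GfrOut26} treat an arbitrary convex $g$ by means of SC (subspace containing) derivatives and quadratic bundles. They obtain strong regularity from the Aubin property in two cases: when the SC derivative of $\partial g$ is a singleton, and when a second-order expression $\Theta$ built from the quadratic bundle is nonnegative on all of $\R^n$. Local minimality alone does not give $\Theta\geq0$.

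The main obstacle is that the Aubin property does not visibly prevent solutions from accumulating. For Lipschitzian equations, discreteness of the solutions was proved in the plane by Bates et al.\ \cite{BJLPS}, who raised the question in higher dimensions, and by Fusek \cite{Fu01} for directionally differentiable mappings. Definable and cone reducible data give directionally differentiable proximal mappings. A general convex function does not, even in one variable.

In this paper we overcome the obstacle by using only the SC derivative. It is encoded by the B-differential $\onabla\prox_g(z)$, a set of symmetric matrices, and we attach to it the {\em characteristic cone}
\[\C_{\prox_g}(z)=\big\{\xi\in\R^m\mid \xi\xi^T\in{\rm span}\big(\onabla\prox_g(z)-\onabla\prox_g(z)\big)\big\}.\]
Theorems \ref{ThMain1} and \ref{ThMain2} answer both questions affirmatively under either of two conditions.
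\begin{enumerate}
\item[(A)] The characteristic cone lies in a finite union of planes, either at the reference point or at all nearby points outside a set of $(m-1)$-dimensional measure zero.
\item[(B)] $\Theta\geq 0$ on some subspace of codimension at most two.
\end{enumerate}
Condition (A) covers all definable $g$. It also covers sums of arbitrary convex functions on blocks of two variables, products of arbitrary convex sets in $\R^3$ or cones in $\R^4$, trace functions ${\rm tr}\,h(Y)$ with arbitrary convex $h$, and mixtures of all these. Condition (B) holds for every $g$ if the Hessian of the Lagrangian has at most two negative eigenvalues. We also prove the conjecture for finite sums of $C^{1,1}$ functions of two variables, however the terms overlap (Corollary \ref{CorDMN}). Finally, the equivalence in \cite{GfrOut26} for a singleton SC derivative extends to SC derivatives with three elements, and not to those with four. We do not prove the conjecture without any hypothesis.

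The proof has two steps. First, for metrically regular {\em gradient} mappings with a fixed modulus, the sign of the Jacobian is stable under uniform convergence. A change of sign therefore survives a blow-up. Second, suitable blow-ups remove the planes of the characteristic cone one at a time, until the planar theorem of \cite{BJLPS,JLPS} applies or the sign depends on a single variable. The latter case is excluded by a separate argument.

Several ingredients are borrowed. The characteristic cone is the wave cone of compensated compactness \cite{Ta79}. The difference of two critical values, used in Lemma \ref{LemSep}, is a familiar tool from symplectic geometry. Once the sign is known to be constant, we rely on the theory of mappings of bounded length distortion \cite{MaVa88} and on the index theorem of Guerra and Tione \cite{GuTi}. In the definable case, propagation of the index is also used in \cite{OuMi}.

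Section 2 collects the results we quote. Section 3 contains the analysis of gradient mappings, and Section 4 verifies condition (A) for the classes named above. The KKT-mapping is treated in Section 5.

As for notation, $\B(x,r)$ is a closed ball and $\Hm^s$ is Hausdorff measure. For a locally Lipschitzian mapping $P$, we write $D_P$ for its set of differentiability points, $\nabla P$ for its Jacobian, and $\onabla P(x)$ for the set of limits of $\nabla P(x_j)$ with $D_P\ni x_j\to x$. The number of negative eigenvalues of a symmetric matrix $M$ is $\ind M$. We put $\Delta_hA(x):=A(x+h)-A(x)$.

\section{Preliminaries}
\subsection{SC derivatives and quadratic bundles}
Put
\[\yb:=F(\xb),\quad \zb:=\yb+\yba,\quad H:=\nabla^2_{xx}\lag(\xb,\yba),\quad J:=\nabla F(\xb).\]
Let $e_g(z):=\min_y\{g(y)+\frac12\norm{y-z}^2\}$ be the Moreau envelope. The proximal mapping $\prox_g=I-\nabla e_g$ is a nonexpansive gradient mapping, and the matrices in $\onabla\prox_g(z)$ are symmetric with eigenvalues in $[0,1]$. By \cite[Subsection 2.3]{GfrOut26}, the SC derivative \cite{GfrOut22} and the quadratic bundle \cite{Ro23} are given by
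\[\mathcal S(\partial g)(\yb,\yba)=\{\rge(B,I-B)\mid B\in\onabla\prox_g(\zb)\},\qquad {\rm quad}\,g(\yb,\yba)=\{q_B\mid B\in\onabla\prox_g(\zb)\}.\]
Here $q_B(Bd):=\frac12\skalp{Bd,(I-B)d}\geq0$, and $q_B:=\infty$ outside $\rge B$. These formulas may be taken as definitions. The function
\[\Theta(w):=\skalp{w,Hw}+2\min\{q_B(Jw)\mid B\in\onabla\prox_g(\zb)\},\qquad w\in\R^n,\]
is l.s.c.\ and positively homogeneous of degree two. The {\em second-order qualification condition} (SOQC) requires $\ker J^T\cap\ker B=\{0\}$ for all $B\in\onabla\prox_g(\zb)$. For variational sufficiency and full primal--dual stability we refer to \cite{BeRo24,GfrOut26,Ro23}. They enter only through the next theorem.

\begin{theorem}[{\cite[Lemma 3.5, Proposition 4.2, Theorems 3.6, 4.7 and 4.8]{GfrOut26}}]\label{ThGO}\mbox{}
\begin{enumerate}
\item[(a)] If $\SKKT$ has the Aubin property, then SOQC holds.
\item[(b)] Assume SOQC. If $(x,a^*,b)$ is close to $(\xb,0,0)$ and $x$ is a local minimizer of \eqref{EqPert} with finite value, then $(x,y^*)\in\SKKT(a^*,b)$ for exactly one $y^*$. Moreover, $y^*\to\yba$ as $(x,a^*,b)\to(\xb,0,0)$.
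\item[(c)] Strong variational sufficiency holds if and only if $\Theta(w)>0$ for all $w\neq0$.
\item[(d)] The following statements are equivalent:
\begin{itemize}
\item $\SKKT$ has the Aubin property and $\Theta\geq0$;
\item $\SKKT$ is strongly regular and $\Theta\geq0$;
\item SOQC and strong variational sufficiency hold;
\item variational sufficiency holds and $(\xb,\yba)$ is fully stable.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{definition}
The KKT system is {\em coherently oriented} if the matrices
\[\K(B):=\begin{pmatrix}H&J^T(I-B)\\-J&B\end{pmatrix},\qquad B\in\onabla\prox_g(\zb),\]
have nonzero determinants of one and the same sign.
\end{definition}

\subsection{Metrically regular Lipschitzian mappings}
Let $N\geq2$ and let $\Omega\subset\R^N$ be open. We call $P:\Omega\to\R^N$ {\em $K$-regular} if it is $K$-Lipschitzian and
\begin{equation}\label{EqReg}
\B(P(x),r/K)\subset P(\B(x,r))\quad\mbox{whenever }\B(x,r)\subset\Omega.
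\end{equation}
A Lipschitzian mapping that is metrically regular around a point is $K$-regular on a small open ball around it, for some $K$. Both $K$-regularity and being a gradient are preserved by locally uniform limits and by the rescalings
\[P^{a,r}(x):=\frac{P(a+rx)-P(a)}r.\]
In particular, $\nabla P(x)$ is invertible with $\norm{\nabla P(x)^{-1}}\leq K$ for every $x\in D_P$. We put
\[\sigma_P(x):=\sgn\det\nabla P(x),\qquad x\in D_P.\]

We use the standard properties of the Brouwer degree. The local degree of $P$ at $x\in D_P$ is $\sigma_P(x)$. A continuous injective mapping on a connected open set has a constant local degree $\pm1$, its {\em orientation}. We also need three deeper results.

\begin{theorem}\label{ThKnown}\mbox{}
\begin{enumerate}
\item[(a)] {\rm(\cite{JLPS}, see also \cite{BJLPS})} Every $K$-regular mapping $\R^2\to\R^2$ is a homeomorphism followed by a complex polynomial. In particular, its fibers are finite and all its local degrees have the same sign.
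\item[(b)] {\rm(\cite{MaVa88,Ri93,Va66})} Let $P$ be Lipschitzian on a connected open set in $\R^N$. Suppose that $s\det\nabla P\geq\delta$ almost everywhere, with $s\in\{\pm1\}$ and $\delta>0$. Then $P$ has discrete fibers, its local degrees have the sign $s$, and it is metrically regular around every point. The relatively closed set where $P$ is not locally injective has topological dimension at most $N-2$.
\item[(c)] {\rm(\cite[Theorem 1.1]{GuTi})} If the mapping in (b) is a gradient, then $\ind\nabla P$ is constant almost everywhere.
\end{enumerate}
\end{theorem}

\section{On the orientation of metrically regular gradient mappings}
We begin by showing that two solutions for the same right-hand side can always be driven apart.

\begin{lemma}\label{LemSep}
Let $P=\nabla u$ be $K$-regular on $\Omega\supset\B(a,2\rho)$. If $P$ is not injective on $\B(a,\rho)$, then there are $x,x'\in\B(a,2\rho)$ with $P(x)=P(x')$ and $\norm{x-x'}\geq\rho/(2K^2)$.
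\end{lemma}
\begin{proof}
Put $\omega(x):=\skalp{P(x),x}-u(x)$. Call $(x,x')$ a {\em pair} if $x,x'\in\B(a,2\rho)$ and $P(x)=P(x')$, and let $\ell(x,x'):=\omega(x)-\omega(x')$. Since $\ell(x,x')=u(x')-u(x)-\skalp{P(x),x'-x}$, we have
\begin{equation}\label{EqGap}
|\ell(x,x')|\leq\tfrac K2\norm{x-x'}^2.
\end{equation}
Let $(x,x')$ be a pair of distinct points and $e:=(x-x')/\norm{x-x'}$. For small $s>0$, \eqref{EqReg} provides $x_s\in\B(x,Ks)$ and $x_s'\in\B(x',Ks)$ with common image $P(x)+se$. Then
\[\omega(x_s)-\omega(x)=s\skalp{e,x_s}-\big(u(x_s)-u(x)-\skalp{P(x),x_s-x}\big)=s\skalp{e,x}+O(s^2),\]
and likewise for $x'$. Hence
\begin{equation}\label{EqMove}
\omega(x_s)-\omega(x_s')=\ell(x,x')+s\norm{x-x'}+O(s^2).
\end{equation}

Choose a pair $(x_0,x_0')$ of distinct points in $\B(a,\rho)$, ordered so that $\ell(x_0,x_0')\geq0$. Put $\gamma:=1/(2K^{3/2})$ and $d(x,x'):=\max\{\norm{x-x_0},\norm{x'-x_0'}\}$. Let $(x,x')$ maximize
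\[\sqrt{\max\{\ell,0\}}-\gamma d\]
over the compact set of pairs with $d\leq\rho$. By \eqref{EqMove}, applied at $(x_0,x_0')$, the maximum is positive. Thus $\ell(x,x')>0$ and $x\neq x'$.

Suppose that $d(x,x')<\rho$. By \eqref{EqGap} and \eqref{EqMove}, passing to $(x_s,x_s')$ increases $\sqrt\ell$ by at least $s/\sqrt{2K}+O(s^2)$. It increases $\gamma d$ by at most $s/(2\sqrt K)$. This contradicts maximality. Hence $d(x,x')=\rho$ and $\sqrt{\ell(x,x')}>\gamma\rho$, and the assertion follows from \eqref{EqGap}.
\end{proof}

\begin{proposition}\label{PropStab}
Let $P_j$ and $P$ be $K$-regular gradient mappings on $\Omega$, with $P_j\to P$ locally uniformly.
\begin{enumerate}
\item[(i)] If $P$ is injective near $a$, then there is a ball around $a$ on which, for all large $j$, the mapping $P_j$ is injective and has the same orientation as $P$.
\item[(ii)] $P$ is injective near every point of $D_P$. In particular, $\sigma_P$ is locally constant on $D_P$.
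\item[(iii)] $\sigma_{P_j}\to\sigma_P$ almost everywhere.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $P$ be injective on $\B(a,2\rho)\subset\Omega$. If infinitely many $P_j$ were not injective on $\B(a,\rho)$, the pairs from Lemma \ref{LemSep} would accumulate at two distinct points of $\B(a,2\rho)$ with the same image under $P$. The orientations agree because the degree is stable under uniform convergence.

(ii) For $a\in D_P$, the mappings $P^{a,r}$ converge to the invertible linear mapping $\nabla P(a)$ as $r\downarrow0$. By (i), they are injective near $0$ for small $r$.

(iii) By (i) and (ii), we have $\sigma_{P_j}(a)=\sigma_P(a)$ for large $j$ whenever $a\in D_P\cap\bigcap_jD_{P_j}$.
\end{proof}

Next we exclude changes of sign along parallel hyperplanes. Write $x=(y,t)\in\R^{N-1}\times\R$. A $K$-regular gradient mapping $P:\R^N\to\R^N$ is called {\em layered} if $\sigma_P(y,t)=s_P(t)$ almost everywhere, for some function $s_P$.

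\begin{proposition}\label{PropLayer}
If $P$ is layered, then $\sigma_P$ is constant.
\end{proposition}
\begin{proof}
Let $Z(P)$ be the closed set of all $t$ near which $s_P$ is not almost everywhere constant. By Proposition \ref{PropStab}(ii), the set $\R^{N-1}\times Z(P)$ does not meet $D_P$, so $Z(P)$ has measure zero. Assume that $Z(P)\neq\emptyset$ for some layered $P$.

{\em Step 1: limits.} Let $P_j$ be layered, $P_j\to P$ locally uniformly, and $Z(P_j)\ni t_j\to t$. Then $P$ is layered by Proposition \ref{PropStab}(iii), and we claim that $t\in Z(P)$. Otherwise Theorem \ref{ThKnown}(b) applies in a slab around $\R^{N-1}\times\{t\}$, so $P$ is injective near some point $(y,t)$. By Proposition \ref{PropStab}(i), $\sigma_{P_j}$ is constant on a fixed ball around $(y,t)$ for all large $j$. This contradicts $t_j\in Z(P_j)$.

{\em Step 2: flattening.} We show that there are a layered $P$ with $Z:=Z(P)\neq\emptyset$ and a matrix $A$ such that
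\begin{equation}\label{EqFlat}
P(y,t)=Ay+P(0,t)\qquad\mbox{for all }y\in\R^{N-1},\ t\in Z.
\end{equation}
Let $\alpha$ be the supremum of the Frobenius norms $|\nabla_yP(y,t)|$, taken over all layered $P$, all $t\in Z(P)$ and all points $y$ of differentiability of $P(\cdot,t)$. A limit of rescalings at such a point is, by Step 1, a layered mapping $Q$ with $0\in Z(Q)$, and $Q(\cdot,0)$ is the linear mapping $\nabla_yP(y,t)$. A further limit gives a layered $P$ with
\[0\in Z(P),\qquad P(y,0)=Ay,\qquad |A|=\alpha.\]

Let $t\in Z(P)$. The function $y\mapsto P(y,t)-Ay$ is bounded, so the mean of $\nabla_yP(\cdot,t)-A$ over $[-R,R]^{N-1}$ tends to zero as $R\to\infty$. By the choice of $\alpha$,
\[|\nabla_yP(y,t)-A|^2\leq2\skalp{A-\nabla_yP(y,t),A}.\]
Hence the mean of the left-hand side tends to zero as well. Let $(t_i)$ be a dense sequence in $Z(P)$. By averaging, we find points $y_j$ with
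\[\sum_{i\leq j}\int_{\B(y_j,j)}|\nabla_yP(y,t_i)-A|^2\,dy\leq\frac1j.\]
A subsequence of the mappings $(y,t)\mapsto P(y+y_j,t)-Ay_j$ converges locally uniformly. The limit has the same function $s_P$ by Proposition \ref{PropStab}(iii), and it satisfies \eqref{EqFlat}.

{\em Step 3: monotonicity.} Let $\nu$ be a unit vector orthogonal to $\rge A$ and put $\phi:=\skalp{\nu,P}$. Since $P$ is open, $\phi$ has no local extremum. For $t\in Z$, the function $\phi(\cdot,t)$ has a constant value $c(t)$.

Let $t_1<t_2$ belong to $Z$. We claim that on the open slab $t_1<t<t_2$ the values of $\phi$ lie strictly between $c(t_1)$ and $c(t_2)$. Indeed, $\phi$ is bounded on the slab. If its supremum exceeded $\max\{c(t_1),c(t_2)\}$, then points where the supremum is nearly attained would stay at a fixed positive distance from the boundary. By \eqref{EqReg}, the slab would contain points with values above the supremum. The infimum is treated in the same way, and strictness follows from the absence of local extrema.

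Consequently $c$ is strictly monotone on $Z$. Replacing $\nu$ by $-\nu$ if necessary, we assume that it is increasing.

{\em Step 4: the sign between the hyperplanes.} Let $I$ be a component of $\R\setminus Z$, let $s_I$ be the value of $s_P$ on $I$, and let $t_0\in Z$ be an endpoint of $I$. Denote by $\varrho$ the reflection of $\R^N$ in the hyperplane $\{p\mid\skalp{\nu,p}=c(t_0)\}$. For $t\in I\cup\{t_0\}$ define
\[\widetilde P(y,t):=P(y,t),\qquad \widetilde P(y,2t_0-t):=\varrho(P(y,t)).\]
This mapping is Lipschitzian, and Theorem \ref{ThKnown}(b) applies to it with $s=s_I$. Hence, for all $y_0$ in a dense open subset of $\R^{N-1}$, it is injective on a ball centered at $(y_0,t_0)$.

It follows that $A$ is injective. It also follows that $\phi\neq c(t_0)$ on the half ball where $t\in I$, since otherwise a point and its mirror image would have the same image under $\widetilde P$. So there is $\epsilon_I\in\{\pm1\}$ such that
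\[\sgn\big(\phi(y,t)-c(t_0)\big)=\epsilon_I\sgn(t-t_0)\]
on this half ball. Consider the linear homotopy between $\widetilde P$ and the affine mapping $Ay+P(0,t_0)+\epsilon_I(t-t_0)\nu$. Within the ball, it takes the value $P(y_0,t_0)$ only at the center. Comparing local degrees, we obtain
\begin{equation}\label{EqSign}
s_I=\epsilon_I\sgn\det(A,\nu).
\end{equation}

If $I$ is bounded, then $\epsilon_I=1$ by Step 3. If $I$ is unbounded and $Z$ has at least two points, Step 3 applies on the other side of $t_0$, and $\epsilon_I=-1$ would make $(y_0,t_0)$ a local extremum of $\phi$. If $Z=\{t_0\}$, we use the same $y_0$ for both half-lines, and their signs $\epsilon_I$ agree for the same reason. By \eqref{EqSign}, all $s_I$ coincide. Since $Z$ has measure zero, $s_P$ is constant almost everywhere, which contradicts $Z\neq\emptyset$.
\end{proof}

\begin{definition}
Let $E_1,\ldots,E_k$ be subspaces of $\R^N$. A Lipschitzian mapping $Q:\R^N\to\R^N$ is {\em of type} $(E_1,\ldots,E_k)$ if
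\[\Delta_{h_1}\cdots\Delta_{h_k}\nabla Q=0\quad\mbox{almost everywhere, for all }h_i\in E_i^\perp,\ i=1,\ldots,k.\]
It is {\em of planar type} if this holds with $\dim E_i\leq2$ for all $i$.
\end{definition}

For a bounded function $A$ we have
\begin{equation}\label{EqPower}
\Delta_h^2A=0\quad\Longrightarrow\quad\Delta_hA=0,
\end{equation}
because $j\mapsto A(x+jh)$ is then a bounded arithmetic progression. The next theorem is the core of the paper.

\begin{theorem}\label{ThCore}
If a $K$-regular gradient mapping $Q:\R^N\to\R^N$ is of planar type, then $\sigma_Q$ is constant.
\end{theorem}
\begin{proof}
We may enlarge the $E_i$ to have dimension two and, by \eqref{EqPower}, assume that they are distinct. We argue by induction on $k$.

Let $k=1$ and $E:=E_1$. Then $Q(x+h)=Q(x)+Lh$ for $h\in E^\perp$, with a linear mapping $L$. This mapping is injective because $\nabla Q$ is invertible. Let $\Pi$ be the orthogonal projection onto the plane $(LE^\perp)^\perp$, and let $\pi_E$ be the one onto $E$. Then $\Pi\circ Q=T\circ\pi_E$, where $T$ is a $K$-regular mapping between two planes. Since $\det\nabla Q(x)$ is a fixed nonzero multiple of $\det\nabla T(\pi_Ex)$, the assertion follows from Theorem \ref{ThKnown}(a).

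Let $k\geq2$ and fix $i$. We claim that
\begin{equation}\label{EqInv}
\sigma_Q(a)=\sigma_Q(a')\quad\mbox{whenever }a,a'\in D_Q\mbox{ and }a'-a\in E_i^\perp.
\end{equation}
Suppose that this fails. By Proposition \ref{PropStab}(ii), for small $r$ the means of $\sigma_Q$ over $\B(a,r)$ and $\B(a',r)$ have opposite signs. Hence the mean over $\B(a_r,r)$ is zero for some $a_r$ on the segment $[a,a']$. Let $Q'$ be a limit of $Q^{a_r,r}$ along a sequence $r\downarrow0$. By Proposition \ref{PropStab}(iii), $\sigma_{Q'}$ has mean zero over the unit ball.

Now let $h_j\in E_j^\perp$ for $j\neq i$. The function $\big(\prod_{j\neq i}\Delta_{rh_j}\big)\nabla Q$ is invariant under translations from $E_i^\perp$, and $a_r-a\in E_i^\perp$. Therefore
\[\Big(\prod_{j\neq i}\Delta_{h_j}\Big)\nabla Q^{a_r,r}=\Big(\prod_{j\neq i}\Delta_{h_j}\Big)\nabla Q^{a,r}.\]
The right-hand side tends to zero in the sense of distributions, because $Q^{a,r}$ converges to a linear mapping. Thus $Q'$ is of type $(E_j)_{j\neq i}$, and $\sigma_{Q'}$ is constant by the induction hypothesis. This contradiction proves \eqref{EqInv}.

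By \eqref{EqInv}, $\sigma_Q$ is invariant, up to null sets, under translations from $E_1^\perp+E_2^\perp=(E_1\cap E_2)^\perp$. This subspace contains a hyperplane. Hence $Q$ is layered in suitable orthonormal coordinates, and Proposition \ref{PropLayer} completes the proof.
\end{proof}

We now return to local questions.

\begin{definition}
Let $P$ be a Lipschitzian gradient mapping near $a$.
\begin{enumerate}
\item A {\em blow-up} of $P$ at $a$ is a locally uniform limit of mappings $P^{a_j,r_j}$ with $a_j\to a$ and $r_j\downarrow0$.
\item The {\em characteristic cone} of $P$ at $a$ is
\[\C_P(a):=\{\xi\mid\xi\xi^T\in\V_P(a)\},\quad\mbox{where}\quad\V_P(a):={\rm span}\big(\onabla P(a)-\onabla P(a)\big).\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{LemFourier}
If $\C_P(a)\subset E_1\cup\dots\cup E_k$ for some subspaces $E_i$, then every blow-up $Q$ of $P$ at $a$ is of type $(E_1,\ldots,E_k)$.
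\end{lemma}
\begin{proof}
Fix $M_0\in\onabla P(a)$ and write $Q(x)-M_0x=\nabla v(x)$. The function $v$ grows at most quadratically, so it is a tempered distribution. Let $S$ be a symmetric matrix orthogonal to $\V_P(a)$. Then $\skalp{S,\nabla P(x)-M_0}\to0$ as $D_P\ni x\to a$, and hence $\skalp{S,\nabla^2v}=0$. Taking Fourier transforms gives $\skalp{S\xi,\xi}\,\hat v=0$.

Since this holds for all such $S$, the support of $\hat v$ lies in $\C_P(a)$. The same is true for the Fourier transform of $\nabla Q$, which has some finite order $l$. For $h_i\in E_i^\perp$, the function $\prod_i({\rm e}^{{\rm i}\skalp{h_i,\xi}}-1)^{l+1}$ vanishes on $\C_P(a)$ together with its derivatives up to order $l$. By \cite[Theorem 2.3.3]{Ho83}, it annihilates the transform of $\nabla Q$. This means $\Delta_{h_1}^{l+1}\cdots\Delta_{h_k}^{l+1}\nabla Q=0$, and \eqref{EqPower} removes the powers.
\end{proof}

\begin{theorem}\label{ThLocal}
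Let $P$ be a $K$-regular gradient mapping on an open ball $\Omega$, and let $a\in\Omega$. Each of the following conditions implies that $\sigma_P$ is constant near $a$.
\begin{enumerate}
\item[(i)] $\sigma_Q$ is constant for every blow-up $Q$ of $P$ at $a$.
\item[(ii)] $\C_P(a)$ is contained in a finite union of two-dimensional subspaces.
\item[(iii)] The condition in (ii) holds at $\Hm^{N-1}$-almost every point of $\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose that there are $a_j',a_j''\in D_P$ with opposite signs, both converging to $a$. As in the preceding proof, we find $r_j\downarrow0$ and $a_j\in[a_j',a_j'']$ such that $\sigma_P$ has mean zero over $\B(a_j,r_j)$. By Proposition \ref{PropStab}(iii), a corresponding blow-up has a nonconstant sign.

(ii) This implies (i), by Lemma \ref{LemFourier} and Theorem \ref{ThCore}.

(iii) Let $W$ be the relatively closed set of points of $\Omega$ near which $\sigma_P$ is not constant. By (ii) we have $\Hm^{N-1}(W)=0$, so $\Omega\setminus W$ is connected. It contains $D_P$ by Proposition \ref{PropStab}(ii). Hence $\sigma_P$ is constant.
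\end{proof}

\section{On essentially planar convex functions}
\begin{definition}
A proper l.s.c.\ convex function $g:\R^m\to\oR$ is {\em planar at} $z\in\R^m$ if $\C_{\prox_g}(z)$ is contained in a finite union of subspaces of dimension at most two. It is {\em essentially planar} if it is planar at $\Hm^{m-1}$-almost every $z\in\R^m$.
\end{definition}

The subspaces and their number may depend on $z$. We will use the observation that
\begin{equation}\label{EqAgree}
\mbox{if all }B\in\onabla\prox_g(z)\mbox{ agree on a subspace }T,\mbox{ then }\C_{\prox_g}(z)\subset T^\perp.
\end{equation}
We also recall that $\Hm^s(X)=0$ implies $\Hm^{s+k}(X\times\R^k)=0$.

\begin{proposition}\label{PropClass}
The following proper l.s.c.\ convex functions are essentially planar:
\begin{enumerate}
\item[(i)] all functions of one or two variables;
\item[(ii)] conjugates and separable sums $g_1(y_1)+\dots+g_k(y_k)$ of essentially planar functions;
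\item[(iii)] all functions definable in an o-minimal structure;
\item[(iv)] the indicator functions of all closed convex sets in $\R^3$ and of all closed convex cones in $\R^4$;
\item[(v)] the spectral functions $\theta\circ\lambda$ on real symmetric matrices, where $\theta$ is permutation invariant and essentially planar.
\end{enumerate}
\end{proposition}
\begin{proof}
Assertion (i) is trivial.

(ii) Since $\prox_{g^*}=I-\prox_g$, conjugation does not change the characteristic cone. For a separable sum, the B-differential consists of block diagonal matrices. A block diagonal matrix of rank one has only one nonzero block. Hence the characteristic cone lies in the union of the cones of the summands.

(iii) Take a definable Whitney $C^1$ stratification of the graph of $\prox_g$ \cite{DrMi96}. As $\prox_g$ is Lipschitzian, the strata project diffeomorphically onto a stratification of $\R^m$. Strata of dimension at most $m-2$ are negligible. On open strata the B-differential is a singleton. Let $z$ belong to a stratum $\Sigma$ of dimension $m-1$. A neighborhood of $z$ meets only $\Sigma$ and open strata. By Whitney's condition (a), each $B\in\onabla\prox_g(z)$ agrees on the tangent space of $\Sigma$ with the derivative of $\prox_g|_\Sigma$. By \eqref{EqAgree}, the characteristic cone lies in a line.

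(iv) Let $\Pi$ be the projection onto the set $C$ in question. If $C$ has empty interior, its indicator function splits as a separable sum in suitable orthonormal coordinates, and the dimension drops. So let $C$ have interior points. There $\nabla\Pi=I$, and at boundary points $\Pi$ is not differentiable. Since $\Pi$ is constant on normal rays,
\[B(z-\Pi(z))=0\qquad\mbox{for all }B\in\onabla\Pi(z).\]
At $\Hm^{m-1}$-almost every boundary point $z$, the outer unit normal $\nu$ is unique. At such a point every $B\in\onabla\Pi(z)$ equals $I$ or annihilates $\nu$, and so it commutes with $\nu\nu^T$. Thus $\C_\Pi(z)\subset\R\nu\cup\nu^\perp$. Together with \eqref{EqAgree}, this settles the case $m=3$.

If $C$ is a cone, homogeneity gives in addition $Bz=\Pi(z)$, so that $\C_\Pi(z)\subset z^\perp$. Let $m=4$. At a boundary point $z\neq0$ as above, $\nu^\perp\cap z^\perp$ is a plane. For $z$ outside $C$ and outside its polar cone, the vectors $z$ and $z-\Pi(z)$ are independent, and \eqref{EqAgree} applies. The polar cone is treated in the same way as $C$, by conjugation.

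(v) Matrices with a multiple eigenvalue form a semialgebraic set of codimension two. Near any other matrix $Y=U\Diag(\lambda)U^T$, the pair $(U,\lambda)$ provides smooth coordinates, and
\[\prox_{\theta\circ\lambda}(Y)=U\Diag(p)U^T\quad\mbox{with}\quad p=\prox_\theta(\lambda),\]
cf.\ \cite{Le96}. This mapping is differentiable exactly when $\prox_\theta$ is differentiable at $\lambda$. In the basis $U$, its derivative acts on the diagonal by $\nabla\prox_\theta(\lambda)$. It multiplies the off-diagonal entries by $(p_i-p_j)/(\lambda_i-\lambda_j)$, and these factors are continuous in $Y$. Hence the characteristic cone at $Y$ is $\{U\Diag(\xi)U^T\mid\xi\in\C_{\prox_\theta}(\lambda)\}$.
\end{proof}

Planarity can also be deduced from the size of the SC derivative.

\begin{proposition}\label{PropFew}
If $\onabla\prox_g(z)$ has at most five elements, then $g$ is planar at $z$. If it has at most three elements, or if its elements commute, then $\C_{\prox_g}(z)$ is contained in a union of linearly independent lines.
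\end{proposition}
\begin{proof}
Choose $\xi_1,\ldots,\xi_r\in\C_{\prox_g}(z)$ such that the matrices $\xi_i\xi_i^T$ form a maximal linearly independent family. For $0\neq\xi\in\C_{\prox_g}(z)$ we can write
\[\xi\xi^T+\sum_{i\in I}\alpha_i\xi_i\xi_i^T=\sum_{i\in I'}\alpha_i\xi_i\xi_i^T\]
with disjoint index sets $I,I'$ and $\alpha_i>0$. The common range $E$ of the two sides contains $\xi$ and is spanned by the $\xi_i$ with $i\in I'$. So there are only finitely many possibilities for $E$.

With at most five elements we have $r\leq4$. Then one side has at most two terms, and $\dim E\leq2$. With at most three elements we have $r\leq2$. Then one side has a single term, and $E$ is one of the at most two lines $\R\xi_i$. Finally, commuting symmetric matrices are simultaneously diagonal, and then the characteristic cone lies in the coordinate axes.
\end{proof}

\section{Characterizations of the Aubin property of the KKT-mapping}
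The link with Section 3 is the augmented Lagrangian
\[u(x,v):=f(x)+e_g(F(x)+v)-\tfrac12\norm v^2,\qquad(x,v)\in\R^n\times\R^m.\]
Its gradient $P:=\nabla u$ is locally Lipschitzian. With $z:=F(x)+v$, it is given by
\[P(x,v)=\big(\nabla_x\lag(x,z-\prox_g(z)),\ F(x)-\prox_g(z)\big).\]
Therefore
\begin{equation}\label{EqLink}
(x,y^*)\in\SKKT(a^*,b)\quad\Longleftrightarrow\quad P(x,y^*+b)=(a^*,-b).
\end{equation}
Put $\bar\zeta:=(\xb,\yba)$. By \eqref{EqLink}, $\SKKT$ has the Aubin property if and only if $P$ is metrically regular around $\bar\zeta$. It is strongly regular if and only if, in addition, $P$ is injective near $\bar\zeta$.

The mapping $P$ is differentiable at $(x,v)$ exactly when $\prox_g$ is differentiable at $z$. The set $\onabla P(\bar\zeta)$ consists of the matrices
\begin{equation}\label{EqM}
M(B):=\begin{pmatrix}H+J^T(I-B)J&J^T(I-B)\\(I-B)J&-B\end{pmatrix},\qquad B\in\onabla\prox_g(\zb).
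\end{equation}
The same formula holds at every other point, with the data evaluated there. Subtracting the second block column, multiplied by $J$, from the first one gives
\begin{equation}\label{EqDet}
\det M(B)=(-1)^m\det\K(B).
\end{equation}
Further, $M(B)-M(B')=(J,I)^T(B'-B)(J,I)$. Applied at an arbitrary point, this yields
\begin{equation}\label{EqCone}
\C_P(x,v)=\{(\nabla F(x)^T\xi,\xi)\mid\xi\in\C_{\prox_g}(F(x)+v)\}.
\end{equation}

We first draw the consequences of Theorem \ref{ThKnown}. They require no assumption on $g$.

\begin{proposition}\label{PropSuff}
Let the KKT system be coherently oriented. Then $\SKKT$ has the Aubin property and a localization with finite values. If, moreover, $\xb$ is a local minimizer of \eqref{EqProbl}, then $\Theta\geq0$.
\end{proposition}
\begin{proof}
By \eqref{EqDet}, $\det\nabla P$ has a constant sign and is bounded away from zero near $\bar\zeta$. The first assertion follows from Theorem \ref{ThKnown}(b) and \eqref{EqLink}. In particular, SOQC holds. From now on we work in a ball around $\bar\zeta$ on which $P$ is $K$-regular with constant sign.

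For $\zeta\in D_P$, let $X(\zeta)$ be the upper left $n\times n$ block of $\nabla P(\zeta)^{-1}$. We claim that
\begin{equation}\label{EqInertia}
\ind\nabla P(\zeta)=m+\ind X(\zeta).
\end{equation}
To see this, put $M:=\nabla P(\zeta)$ and $V:=\{0\}\times\R^m$. The $M$-orthogonal complement of $V$ is $V':=M^{-1}(\R^n\times\{0\})$, and the inertia formula for restricted quadratic forms \cite{Ma88} gives
\[\ind M=\ind M|_V+\dim(V\cap V')+\ind M|_{V'}.\]
The form $M|_V$ is $-B$ with $B$ positive semidefinite, so the first two terms add up to $m$. The form $M|_{V'}$ is represented by $X(\zeta)$. This proves \eqref{EqInertia}.

Let $\xb$ be a local minimizer. Since $(\xb,\yba)$ is an isolated KKT pair, Theorem \ref{ThGO}(b) shows that $\xb$ is the only minimizer of $\varphi$ on some ball $\B(\xb,\delta)$. Consider \eqref{EqPert} on this ball and let $(a^*,b)\to0$. The Aubin property provides KKT pairs converging to $(\xb,\yba)$. Their objective values converge to $\varphi(\xb)$, because $g\circ\prox_g$ is continuous. By lower semicontinuity, all minimizers over $\B(\xb,\delta)$ therefore converge to $\xb$. By Theorem \ref{ThGO}(b), they have multipliers converging to $\yba$.

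Choose a small closed ball $U$ around $\bar\zeta$, of radius at most $\delta$, in which $\bar\zeta$ is the only zero of $P$. Choose a point near $0$ outside the null set $P(U\setminus D_P)$. Its fiber in $U$ is finite and lies in the interior of $U$. By Proposition \ref{PropStab}(ii), $P$ is a local homeomorphism at each point of this fiber. Hence, over a small open ball $O$ around the chosen point, $P^{-1}(\cdot)\cap U$ is the union of finitely many continuous branches $(x_i,v_i)$.

The objective values along these branches are continuous, and their minimum is the optimal value over $\B(\xb,\delta)$. Thus the sets of parameters in $O$ for which $x_i$ is a minimizer are relatively closed and cover $O$. One of them has interior points. There $x_i$ is monotone in $a^*$ for fixed $b$, as is every selection of minimizers. Consequently $X(\zeta)$ is positive semidefinite for all $\zeta\in D_P$ in some nonempty open set.

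By \eqref{EqInertia} and Theorem \ref{ThKnown}(c), $X$ is positive semidefinite almost everywhere. Near any $\zeta\in D_P$, the mapping $P$ has a Lipschitzian inverse, whose $x$-component is then monotone in $a^*$. So $X(\zeta)$ is positive semidefinite for every $\zeta\in D_P$. In the limit, the same holds for the upper left block of $M(B)^{-1}$, for every $B\in\onabla\prox_g(\zb)$.

Finally, let $w$ satisfy $q_B(Jw)<\infty$, say $Jw=Bd$. By \eqref{EqM},
\[M(B)\big(w,(I-B)d\big)=(w^*,0),\qquad w^*:=Hw+J^T(I-B)d.\]
Hence $0\leq\skalp{w^*,w}=\skalp{w,Hw}+2q_B(Jw)$, which shows that $\Theta\geq0$.
\end{proof}

The converse passage, from the Aubin property to coherent orientation, is established under the following assumption.

\begin{assumption}\label{Ass}
At least one of the following conditions is fulfilled.
\begin{enumerate}
\item[(A)] $g$ is planar at $\zb$, or at $\Hm^{m-1}$-almost every point near $\zb$.
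\item[(B)] $\Theta\geq0$ on a subspace of $\R^n$ of codimension at most two.
\end{enumerate}
\end{assumption}

Condition (A) holds, whatever $f$ and $F$ are, for all functions in Proposition \ref{PropClass}. Condition (B) holds, whatever $g$ is, if $H$ has at most two negative eigenvalues. Here is our first main result.

\begin{theorem}\label{ThMain1}
Under Assumption \ref{Ass}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\SKKT$ has the Aubin property.
\item[(ii)] The KKT system is coherently oriented.
\item[(iii)] $\SKKT$ has the Aubin property and a localization with finite values.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (ii)$\Rightarrow$(iii) is contained in Proposition \ref{PropSuff}, and (iii)$\Rightarrow$(i) is trivial. Assume (i). Then $P$ is $K$-regular near $\bar\zeta$, so all $M(B)$ are nonsingular. By \eqref{EqDet}, it suffices to show that $\sigma_P$ is constant near $\bar\zeta$.

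{\bf (i)$\Rightarrow$(ii) under (A):} If $g$ is planar at $\zb$, apply \eqref{EqCone} and Theorem \ref{ThLocal}(ii). In the other case, note that $(x,v)\mapsto(x,F(x)+v)$ is a diffeomorphism. The points $(x,v)$ near $\bar\zeta$ for which $g$ is not planar at $F(x)+v$ therefore form an $\Hm^{n+m-1}$-null set. Now apply \eqref{EqCone} and Theorem \ref{ThLocal}(iii).

{\bf (i)$\Rightarrow$(ii) under (B):} Let $\Theta\geq0$ on $\ker R$, where $R$ is a $2\times n$ matrix. Adding $\frac\epsilon2\norm{x-\xb}^2$ to $f$, with small $\epsilon>0$, preserves the metric regularity of $P$ and the signs of all $\det\K(B)$. We may therefore assume that $\Theta>0$ on $\ker R\setminus\{0\}$. Since $\Theta$ is l.s.c.\ and bounded below on the unit sphere, there is $\tau>0$ with
\[\Theta(w)+\tau\norm{Rw}^2>0\qquad\mbox{for all }w\neq0.\]
By Theorem \ref{ThGO}, the KKT-mapping becomes strongly regular when $\frac\tau2\norm{R(x-\xb)}^2$ is added to $f$. In other words, $P+L$ is bi-Lipschitzian near $\bar\zeta$, where $L(x,v):=(\tau R^TRx,0)$.

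Let $Q$ be a blow-up of $P$ at $\bar\zeta$. Then $Q+L$ is a bi-Lipschitzian homeomorphism of $\R^{n+m}$, and
\[T:=Q\circ(Q+L)^{-1}=I-L\circ(Q+L)^{-1}\]
is $K'$-regular for some $K'$. Choose a plane $E\supset\rge L$. Since $T(\eta)-\eta\in E$ for all $\eta$, the restriction of $T$ to any translate $\eta+E$ is a $K'$-regular mapping of this translate onto itself. By Theorem \ref{ThKnown}(a), its local degrees have a common sign $s(\eta)$.

A nonzero degree on a disc persists for nearby translates, so $s$ is locally constant and hence constant. Moreover, $\det\nabla T$ equals the determinant of $\nabla T|_E$. Thus $\sigma_T$ is constant. Since $Q+L$ has a constant orientation, $\sigma_Q$ is constant as well. Theorem \ref{ThLocal}(i) completes the proof.
\end{proof}

Our second main result replaces the hypothesis $\Theta\geq0$ in \cite[Theorem 4.8]{GfrOut26} by local minimality.

\begin{theorem}\label{ThMain2}
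Let Assumption \ref{Ass} hold and let $\xb$ be a local minimizer of \eqref{EqProbl}. Then the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\SKKT$ has the Aubin property.
\item[(ii)] The KKT system is coherently oriented.
\item[(iii)] SOQC and strong variational sufficiency hold.
\item[(iv)] Variational sufficiency holds and $(\xb,\yba)$ is fully stable.
\item[(v)] $\SKKT$ is strongly regular.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (i)$\Rightarrow$(ii) is Theorem \ref{ThMain1}. Under (ii), Proposition \ref{PropSuff} gives the Aubin property and $\Theta\geq0$, so (iii) follows from Theorem \ref{ThGO}(d). The same theorem yields (iii)$\Rightarrow$(iv)$\Rightarrow$(v), and (v)$\Rightarrow$(i) is trivial.
\end{proof}

We now turn to the conjecture of \cite{DMN14} in its original form, where only tilts are allowed as perturbations. If $F$ is the identity, then $\det\K(B)=\det(HB+I-B)$. If, in addition, $g$ is of class $C^{1,1}$ near $\xb$, then $\onabla\prox_g(\zb)$ consists of the matrices $B=(I+G)^{-1}$ with $G\in\onabla(\nabla g)(\xb)$, and
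\begin{equation}\label{EqSmooth}
\sgn\det\K(B)=\sgn\det(H+G).
\end{equation}

\begin{corollary}\label{CorDMN}
Let $\xb$ be a local minimizer of a function $\varphi$ of one of the following two forms, where $f$ is of class $C^2$.
\begin{enumerate}
\item[(i)] $\varphi=f+g$, where $g$ is convex and essentially planar.
\item[(ii)] $\varphi=f+\sum_{i=1}^kh_i\circ F_i$, with arbitrary $C^{1,1}$ functions $h_i:\R^2\to\R$ and $C^2$ mappings $F_i:\R^n\to\R^2$.
\end{enumerate}
If $\partial\varphi$ is metrically regular around $(\xb,0)$, then it is strongly metrically regular around $(\xb,0)$.
\end{corollary}
\begin{proof}
(i) Take $F$ to be the identity. By \cite[Lemma 4.1]{GfrOut26}, the coderivative criterion for the Aubin property of $\SKKT$ is then the same as the one for the metric regularity of $\nabla f+\partial g$. Apply Theorem \ref{ThMain2} and put $b=0$.

(ii) After adding a new variable and its square if necessary, we have $n\geq2$. Put $J_i:=\nabla F_i(\xb)$. Every blow-up of $\nabla\varphi$ at $\xb$ has the form
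\[Q(x)=Lx+\sum_{i=1}^kJ_i^TQ_i(J_ix),\]
where $L$ is linear and $Q_i$ is a blow-up of $\nabla h_i$. It is therefore of type $(\rge J_1^T,\ldots,\rge J_k^T)$. By Theorems \ref{ThCore} and \ref{ThLocal}(i), all matrices in $\onabla(\nabla\varphi)(\xb)$ have nonzero determinants of one sign.

For large $r$, the function $\varphi+\frac r2\norm\cdot^2$ is convex on a closed ball around $\xb$. Extend it by $\infty$ and use it as the outer function in \eqref{EqProbl}, with smooth part $-\frac r2\norm\cdot^2$ and $F$ the identity. By \eqref{EqSmooth}, this KKT system is coherently oriented. Proposition \ref{PropSuff} and Theorem \ref{ThGO}(d) give the assertion.
\end{proof}

Under a stronger condition on the characteristic cone, local minimality is not needed. This extends the equivalences of \cite[Theorem 4.3]{GfrOut26}, where the characteristic cone is $\{0\}$.

\begin{theorem}\label{ThLines}
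Suppose that $\C_{\prox_g}(\zb)$ is contained in a union of linearly independent lines. This is the case if $\mathcal S(\partial g)(\yb,\yba)$ has at most three elements, or if the matrices in $\onabla\prox_g(\zb)$ commute. Then the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\SKKT$ has the Aubin property.
\item[(ii)] The KKT system is coherently oriented.
\item[(iii)] $\SKKT$ is strongly regular.
\end{enumerate}
\end{theorem}
\begin{proof}
In view of Proposition \ref{PropFew} and Theorem \ref{ThMain1}, only (i)$\Rightarrow$(iii) remains to be shown. Suppose that (i) holds, but $P(\zeta_j)=P(\zeta_j')$ for points $\zeta_j\neq\zeta_j'$ converging to $\bar\zeta$. Rescaling at $\zeta_j$ by $\norm{\zeta_j-\zeta_j'}$, we obtain a blow-up $Q=\nabla\psi$ that is not injective. By \eqref{EqCone}, Lemma \ref{LemFourier} and Theorem \ref{ThCore}, $\sigma_Q$ is constant.

By \eqref{EqCone}, $\C_P(\bar\zeta)$ lies in the lines spanned by the vectors of some basis of $\R^{n+m}$. Let $(d_i)$ be the dual basis. For $i\neq j$ we have $\C_P(\bar\zeta)\subset d_i^\perp\cup d_j^\perp$, and Lemma \ref{LemFourier} gives $\partial_{d_i}\partial_{d_j}\nabla^2\psi=0$. Thus the bounded function $\partial_{d_i}\partial_{d_j}\psi$ is affine, and hence constant.

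In the coordinates given by $(d_i)$, the gradient of $\psi$ therefore has the form $Ax+(\phi_i(x_i))_i$, with a matrix $A$ and Lipschitzian functions $\phi_i$ of one variable. The difference of its values at $x$ and $x'$ is
\[(A+\Diag(c))(x-x'),\]
where $c_i$ is the mean of $\phi_i'$ over the interval between $x_i$ and $x_i'$. If $x_i=x_i'$, any interval may be used. The determinant of $A+\Diag(c)$ is affine in each $c_i$. It is therefore the mean of the Jacobian determinant over a box, and so it is nonzero. Hence $Q$ is injective, a contradiction.
\end{proof}

Piecewise quadratic saddle points that have the Aubin property without uniqueness are known, cf.\ \cite{KlKum02}. The following one shows that the number three in Theorem \ref{ThLines} cannot be increased.

\begin{example}
Let $n=m=2$, let $F$ be the identity, and consider the $C^{1,1}$ function
\[\beta(y):=\begin{cases}6y_2^2-2y_1^2&\mbox{if }|y_1|\leq y_2,\\(3y_2-|y_1|)^2&\mbox{if }y_2\leq|y_1|\leq3y_2,\\0&\mbox{otherwise.}\end{cases}\]
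Put $g(y):=\beta(y)+2\norm y^2$ and $f(x):=-x_1^2-7x_2^2$. Then $g$ is convex and $\mathcal S(\partial g)(0,0)$ has four elements. The corresponding matrices $\frac12(H+G)$ are
\[\begin{pmatrix}-1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}2&3\\3&4\end{pmatrix},\quad\begin{pmatrix}2&-3\\-3&4\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-5\end{pmatrix}.\]
All determinants are negative. By \eqref{EqSmooth} and Proposition \ref{PropSuff}, $\SKKT$ has the Aubin property at the origin. It is not strongly regular, because $\nabla\varphi(0,s)=\nabla\varphi(0,-s/5)=(0,2s)$ for all $s>0$.
\end{example}

\section{Conclusion}
The characteristic cone measures how many directions can take part in the second-order oscillation of $g$. It allows us to pass from the Aubin property to coherent orientation without any directional differentiability. Three situations were covered.
\begin{enumerate}
\item[(i)] If the cone lies in finitely many planes, at the reference point or outside a negligible set, then the SC derivative characterizes the Aubin property. At local minimizers this property is equivalent to strong regularity.
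\item[(ii)] The same conclusions hold for every convex $g$ if $\Theta\geq0$ on a subspace of codimension two.
\item[(iii)] If the cone lies in independent lines, then the Aubin property and strong regularity are equivalent at every KKT point.
\end{enumerate}
The conjecture of \cite{DMN14} in full generality is not decided here. The first case beyond the reach of our method is that of a general $C^{1,1}$ function of three variables.

\end{document}
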